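# The Exact Rate of Max-Affine Approximation of a Bregman Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bregman divergence can be approximated by replacing its generating function with a maximum of $K$ hyperplanes. For a $\beta$-smooth generator $\phi$ on $[-R,R]^d$, Siahkamari et al. proved a uniform error bound of $36\beta R^2K^{-1/d}$ away from the boundary. We remove the smoothness assumption and determine the best asymptotic error of each individual divergence up to an absolute factor. If the Hessian of $\phi$ is merely in $L^d$, their bound holds with $\beta$ replaced by an absolute multiple of the $L^d$ mean of the Hessian. If this assumption holds on a neighborhood of the cube, then $K^{1/d}$ times the best uniform error converges. The limit lies between $\gamma R^2/e$ and $2\gamma R^2$, where $\gamma$ is a normalized volume of the image of $\nabla\phi$. This quantity never exceeds $\beta$ and can be arbitrarily smaller. The exponent $d$ is sharp: with a Hessian in $L^p$ for all $p<d$, convergence can be arbitrarily slow.

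## 1 Introduction

Squared Euclidean distances, Mahalanobis distances and the KL divergence all have the form
$$D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$$
for a convex generator $\phi$. Since clustering methods extend to this whole family [2], it is natural to learn $\phi$ from data. Siahkamari, Xia, Saligrama, Castañón and Kulis [1] do so with max-affine generators $h(x)=\max_{k\le K}(\langle a_k,x\rangle+b_k)$.

Their Theorem 1 justifies this model. Suppose that $\phi$ is $\beta$-smooth on $\mathcal B(R)=[-R,R]^d$, meaning $\|\nabla\phi(x)-\nabla\phi(y)\|_1\le\beta\|x-y\|_\infty$. Then some $h$ with $K$ pieces satisfies
$$|\phi-h|\le4\beta R^2K^{-2/d},\quad \|\nabla\phi-\nabla h\|_1\le16\beta RK^{-1/d},\quad |D_\phi-D_h|\le36\beta R^2K^{-1/d}. \tag{1}$$
The last two bounds hold at distance $8RK^{-1/d}$ or more from the boundary.

These bounds depend on the largest curvature of $\phi$. They give nothing when the curvature is unbounded, and they do not say how many hyperplanes a particular divergence needs. In this paper, we

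- Prove the three rates in (1) for every convex generator with Hessian in $L^d$, with constants independent of the dimension (Theorem 1).
- Show that the best error of each such generator, multiplied by $K^{1/d}$, has a limit, and identify that limit within a factor $2e$ in every dimension (Theorem 2).
- Show that no rate holds under $L^p$ integrability with $p<d$ (Theorem 3).

The theorems are proved in the appendix.

## 2 Related work

The closest results are Theorem 1 of [1] and the recent work of Park and Kim [3]. The latter shows that $K^{-1/d}$ is the minimax rate in $W^{1,p}$, $p<\infty$, for convex functions with Lipschitz gradient. Its constants depend on the dimension, and its lower bound comes from quantizing the gradient of one quadratic. Our lower bound is also a volume argument, applied to every generator. Other work following [1] develops faster solvers and neural parameterizations [4, 5].

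More is known about function values. The rate $K^{-2/d}$ holds for all Lipschitz convex functions [6]. Exact asymptotics are available for polytopal approximation [7, 8], for its functional version [9], and for Bregman quantization [10, 11]. None of these results controls the gradient uniformly, as a uniform bound on $D_\phi-D_h$ must.

In finite element theory, the Hessian determinant is known to govern the error of optimal planar meshes, for both values and gradients [12, 13, 14]. Those results concern smooth functions and approximants that need not be convex. We borrow from them the idea of patching together solutions for local quadratic models. Here the patching must also preserve convexity, add almost no gradient error at the seams, and handle an unbounded, discontinuous Hessian.

Several other ingredients are classical. Adapting cubes to the local mass of a derivative goes back to Birman and Solomyak [15]. Our exponent is a limiting one, where uniform gradient approximation fails without convexity, since $W^{2,d}$ functions can have unbounded gradients. Lemma 2 uses averaged Taylor polynomials [16], and its continuity conclusion is familiar from monotone Sobolev functions [17]. Lemma 6 is a simple form of quantitative differentiation [18].

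## 3 Problem Formulation and Approach

Throughout, $d\ge2$. We write $Q(x,r)$ for the closed $\ell_\infty$ ball, $Q_r=Q(0,r)$, and $|X|$ for Lebesgue measure. The tangent plane of $\phi$ at $z$ is $T_z\phi$. For matrices, $\|A\|=\max_{\|v\|_\infty\le1}\|Av\|_1$. Hessians are weak derivatives. The number of pieces of $h$ is $\#h$, and a piece is *active* where it attains the maximum. Bounds involving $\nabla h$ or $D_h$ are asserted for every choice of subgradient.

### 3.1 Error criterion

The best uniform error is
$$E_K(\phi)=\inf_{\#h\le K}\ \sup_{x,y\in\mathcal B(R)}|D_\phi(y,x)-D_h(y,x)|.$$
We compare it with two measures of curvature,
$$\bar\beta=\Big(\frac1{(2R)^d}\int_{\mathcal B(R)}\|\nabla^2\phi\|^d\Big)^{1/d},\qquad \gamma=\frac d{2R}\,\big|\nabla\phi(\mathcal B(R))\big|^{1/d}.$$
They satisfy $\gamma\le\bar\beta\le\beta$ (see A1), with equality for $\phi=\beta\|x\|_2^2/(2d)$.

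### 3.2 Fitting by tangent planes

Let $\omega(x,r)=\max_{y\in Q(x,r)}D_\phi(y,x)$. The following lemma turns a bound on values into a bound on gradients.

**Lemma 1.** *If $h$ is convex, $h\le\phi$ on $Q(x,r)$, and $a\in\partial h(x)$, then*
$$r\|a-\nabla\phi(x)\|_1\le\omega(x,r)+\phi(x)-h(x).$$

*Proof.* For $\|v\|_\infty\le r$ we have $\langle a,v\rangle\le\phi(x+v)-h(x)$. Subtract $\langle\nabla\phi(x),v\rangle$ and maximize over $v$. ∎

We say that the plane $T_z\phi$ *serves* $x$ at level $\eta$ and radius $\rho$ if
$$\omega(x,r)+D_\phi(x,z)\le\eta r\quad\text{for some }0<r\le\rho.$$
Every maximum $h$ of tangent planes that includes this one then satisfies
$$0\le\phi(x)-h(x)\le\eta\rho,\qquad\|\nabla\phi(x)-\nabla h(x)\|_1\le\eta. \tag{2}$$
Different regions can therefore be served separately.

### 3.3 Construction

For Theorem 1 we serve every point, at a scale adapted to the curvature near it. For Theorem 2 we do this only where few planes are needed. Elsewhere we insert small tiles designed for the local quadratic model, raised slightly above the tangent planes. To prove that the limit exists, we cut one nearly optimal approximant into tiles and reuse them at every finer accuracy.

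### 3.4 Analysis

**Approximation Guarantees.** We first replace the largest curvature by an average.

**Theorem 1.** *Let $\phi$ be convex on the interior of $\mathcal B(R)$, with Hessian in $L^d$. For every $K>8^d$ there is a maximum $h$ of at most $K$ tangent planes such that, on $\mathcal B(R-8RK^{-1/d})$:*

1. $0\le\phi-h\le C\bar\beta R^2K^{-2/d}$;
2. $\|\nabla\phi-\nabla h\|_1\le C\bar\beta RK^{-1/d}$;
3. $|D_\phi-D_h|\le C\bar\beta R^2K^{-1/d}$.

*Here $C$ is an absolute constant. If $\phi$ is $\beta$-smooth, then (1) also holds for all $K\ge1$ with constants $2,1,2$ in place of $4,16,36$, and with margin $RK^{-1/d}$.*

Our value of $C$ is large, so the last sentence gives the better bound when $\bar\beta$ is close to $\beta$. Some margin is necessary under the $L^d$ assumption. Indeed, take $\phi=f(\sum_i(x_i+R))$ with $f''(s)=1/(s\log(4dR/s))$. Its Hessian is in $L^d$, but $D_\phi$ is unbounded.

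**Exact Asymptotics.** The main result holds on the whole cube.

**Theorem 2.** *Let $\phi$ be convex, with Hessian locally in $L^d$, on an open convex set containing $\mathcal B(R)$. Then the limit*
$$\Lambda(\phi)=\lim_{K\to\infty}K^{1/d}E_K(\phi)$$
*exists, and*
$$\frac1e\,\gamma R^2\ \le\ \frac{(d!)^{1/d}}d\,\gamma R^2\ \le\ \Lambda(\phi)\ \le\ 2\gamma R^2.$$
*The lower bounds hold for $K^{1/d}E_K(\phi)$ at every $K\ge1$.*

**Sharpness.** The integrability assumption cannot be lowered.

**Theorem 3.** *Let $\alpha_K>0$ tend to zero. There is a strictly convex $\phi\in C^1(\mathbb R^d)$, with Hessian locally in $L^p$ for every $p<d$, such that $E_K(\phi)/\alpha_K\to\infty$ for every $R>0$.*

**Discussion of Theorem 2.** For the Mahalanobis generator $\frac12x^TAx$, we have $\beta=\|A\|$ and $\gamma=d(\det A)^{1/d}$. For the generalized KL divergence on $[s,1]^d$, we have $\beta=d/s$ and $\gamma=d\log(1/s)/(1-s)$. In general, $E_K(\phi)=o(K^{-1/d})$ if and only if the gradient image has volume zero.

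The upper bound in terms of $\gamma$ is necessarily asymptotic. For any given $K$, A7 provides a $C^\infty$ generator with $R=1$, $\gamma\le d$ and $E_K\ge1/2$.

## 4 Conclusions

For generators with Hessian in $L^d$, the volume of the gradient image determines the asymptotic error of max-affine Bregman approximation within a factor $2e$. Below this exponent there is no general rate. We have not found a closed form for $\Lambda(\phi)$, and we have not addressed the statistical bounds of [1].

## Appendix

The appendix contains:

- Background facts (A1)
- The proof of Theorem 1 (A2)
- The proof of Theorem 2: lower bound (A3), gluing (A4), upper bound (A5), and existence of the limit (A6)
- The proof of Theorem 3 (A7)

### A1 Background

We use the following standard facts.

**(F1)** A differentiable convex function on an open set is $C^1$. If convex functions $f_k$ converge locally uniformly to $f$, and $x_k\to x$, then any sequence $a_k\in\partial f_k(x_k)$ is bounded and has all its limit points in $\partial f(x)$ [19, §§24–25].

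**(F2)** The gradient of a $C^1$ convex function is differentiable almost everywhere. Its derivative agrees almost everywhere with the weak Hessian, when the latter exists (Alexandrov's theorem, [20, Ch. 14]).

**(F3)** The Monge–Ampère measure $X\mapsto|\partial f(X)|$ has density $\det\nabla^2f$ for smooth convex $f$. It is weakly continuous under locally uniform convergence [21, Ch. 1].

**(F4)** The uncentered maximal operator $\mathcal M$ over cubes has weak $(1,1)$ constant at most $3^d$. The usual truncation argument then gives, for $f\ge0$,
$$\int(\mathcal Mf)^{3/2}\le 3\cdot2^{3/2}\cdot3^d\int f^{3/2}\le9^d\int f^{3/2}.$$

Under the assumptions of Theorem 2, the Hessian determinants of mollifications of $\phi$ converge locally in $L^1$. So (F3) gives
$$|\nabla\phi(\mathcal B(R))|=\int_{\mathcal B(R)}\det\nabla^2\phi. \tag{3}$$
For $A\succeq0$ we have $d(\det A)^{1/d}\le\operatorname{tr}A\le\|A\|$, where the second inequality follows by averaging $v^TAv$ over sign vectors. Hence $\gamma\le\bar\beta$. The inequality $\bar\beta\le\beta$ is immediate.

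We also use two elementary observations.

*Insertion.* Let $f,g$ be convex on $\mathbb R^d$, with $g<f$ on the boundary of a cube $Q$. The function equal to $\max(f,g)$ on $Q$ and to $f$ elsewhere is locally convex, hence convex. If $f$ and $g$ are max-affine, so is this function. It uses only pieces of $f$ and pieces of $g$ active somewhere in $Q$.

*Almost everywhere bounds suffice.* Delete the pieces of $h$ that are not active on an open subset of $\mathcal B(R)$. This leaves $h$ unchanged on the cube. The active set in the cube of each remaining piece is the closure of its interior. For $\phi\in C^1$, an almost everywhere bound on $|D_\phi-D_h|$ therefore extends to all points and all subgradients.

### A2 Proof of Theorem 1

In the next two lemmas, $\phi$ is convex on an open convex set, with Hessian locally in $L^d$.

**Lemma 2.** *The function $\phi$ is $C^1$. For every cube $Q=Q(x,r)$ in its domain,*
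$$\omega(x,r)\le16r^2H_Q,\qquad H_Q=\Big(\frac1{|Q|}\int_Q\|\nabla^2\phi\|^{2d/3}\Big)^{3/(2d)}.$$

*Proof.* Suppose first that $\phi$ is smooth. Let $\ell$ be the average of $T_y\phi$ over $y\in Q$. For $y,z\in Q$, Taylor's formula gives
$$D_\phi(z,y)\le4r^2\int_0^1t\,\|\nabla^2\phi(z+t(y-z))\|\,dt.$$
The cube $z+t(Q-z)$ lies in $Q$ and has volume $t^d|Q|$. By Hölder's inequality, the mean of $\|\nabla^2\phi\|$ over it is at most $t^{-3/2}H_Q$. Averaging over $y$ yields $0\le\phi-\ell\le8r^2H_Q$ on $Q$. Since $\ell$ is affine,
$$\phi(x+v)+\phi(x-v)-2\phi(x)\le16r^2H_Q\qquad(\|v\|_\infty\le r).$$

This inequality extends to general $\phi$ by mollification. Its right side is at most $8r(\int_Q\|\nabla^2\phi\|^d)^{1/d}=o(r)$. Thus $\partial\phi(x)$ is a singleton, and $\phi\in C^1$. Finally, the left side is at least $D_\phi(x+v,x)$. ∎

**Lemma 3.** *Let $X$ be compact, with $X+Q_\rho$ in the domain of $\phi$. Let $0\le H\in L^d(\mathbb R^d)$ dominate $\|\nabla^2\phi\|$ on $X+Q_\rho$, and put $F=(\mathcal M(H^{2d/3}))^{3/2}$. Then all points of $X$ can be served at level $\eta$ and radius $\rho$ using at most*
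$$\int_{X+Q_\rho}\Big[(2/\rho)^d+(64/\eta)^dF\Big]$$
*tangent planes.*

*Proof.* The ratio $\omega(x,r)/r$ is continuous and nondecreasing in $r$, and it tends to $0$ with $r$. Let $r(x)$ be the largest $r\le\rho$ for which it is at most $\eta/2$. Put $C_x=Q(x,r(x)/2)$.

Every $T_z\phi$ with $z\in C_x$ serves $x$. Indeed, $f(t)=D_\phi(x+t(z-x),x)$ is convex and nonnegative, so
$$D_\phi(x,z)=f'(1)-f(1)\le f(2)\le\omega(x,r(x)).$$

Let $\nu$ be the measure with density $\rho^{-d}+(32/\eta)^dF$. We claim that $\nu(C_x)\ge1$. This is clear if $r(x)=\rho$. Otherwise $\omega(x,r(x))=\eta r(x)/2$, and Lemma 2 gives $F\ge(\eta/(32r(x)))^d$ on $C_x$. The claim follows because $|C_x|=r(x)^d$.

It remains to find at most $2^d\nu(X+Q_\rho)$ points such that every $C_x$ contains one of them. By compactness, it suffices to do this for finite subfamilies. Choose a smallest cube and take its $2^d$ vertices. Every cube of the subfamily that meets it contains one of these vertices. Discard those cubes and repeat. The chosen cubes are disjoint, so there are at most $\nu(X+Q_\rho)$ of them. ∎

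**Proof of Theorem 1.** We may assume $\bar\beta>0$. Apply Lemma 3 with $H=\|\nabla^2\phi\|\mathbf 1_{\mathcal B(R)}$ and
$$X=\mathcal B(R-8RK^{-1/d}),\qquad\rho=6RK^{-1/d},\qquad\eta=1728\,\bar\beta RK^{-1/d}.$$
By (F4), the number of planes is at most
$$(4R/\rho)^d+(1152\bar\beta R/\eta)^d=2(2/3)^dK\le K.$$
Now (2) gives the first two bounds. It also gives $|D_\phi-D_h|\le\eta\rho+2(R-\rho)\eta\le2R\eta$ on $X\times X$.

In the $\beta$-smooth case, let $n=\lfloor K^{1/d}\rfloor$ and $s=R/(n+1)\le RK^{-1/d}$. Divide $\mathcal B(R-s)$ into $n^d$ cubes of radius $s$, and take the tangent planes at their centers. Since $D_\phi(y,x)\le\frac\beta2\|y-x\|_\infty^2$, the gap $\phi-h$ is at most $2\beta s^2$ on $\mathcal B(R)$ and at most $\beta s^2/2$ on $\mathcal B(R-s)$. On the smaller cube, Lemma 1 with $r=s$ bounds the gradient error by $\beta s$. The divergence error there is at most $\beta s^2/2+2(R-s)\beta s\le2\beta Rs$. ∎

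### A3 The lower bound in Theorem 2

Suppose $h$ has divergence error at most $\varepsilon$ on $\mathcal B(R)$. Take $x,x'$ in the cube, $a\in\partial h(x)$ and $a'\in\partial h(x')$. The function
$$y\mapsto(D_\phi-D_h)(y,x')-(D_\phi-D_h)(y,x)$$
is affine, with absolute value at most $2\varepsilon$ on the cube. Its slope therefore satisfies
$$\|(\nabla\phi(x)-a)-(\nabla\phi(x')-a')\|_1\le2\varepsilon/R. \tag{4}$$

In particular, $\nabla\phi$ maps the active set of each piece in the cube to a set of $\ell_1$ diameter at most $2\varepsilon/R$. Let $S$ be the convex hull of such an image. By the Brunn–Minkowski inequality,
$$|S|\le|\tfrac12(S-S)|\le(2\varepsilon/R)^d/d!.$$
Summing over the pieces gives $(2R\gamma/d)^d\le K(2\varepsilon/R)^d/d!$. Together with $d!\ge(d/e)^d$, this proves the lower bounds. ∎

### A4 Gluing local approximations

In A4–A6, $\phi$ satisfies the assumptions of Theorem 2. Replacing it by $\phi(R\,\cdot)$, we assume $R=1$ and write $B=\mathcal B(1)$. Let $N(\varepsilon)$ be the least number of pieces that achieves error at most $\varepsilon$. Define
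$$J_w(x,a)=\max_{y\in B}|w(y)-w(x)-\langle a,y-x\rangle|.$$
For $u=(\phi-h)/\varepsilon$, the error of $h$ is $\varepsilon\sup_xJ_u(x,\nabla u(x))$. The function $J_w$ is convex in $a$, and
$$|J_w(x,a)-J_{w'}(x',a')|\le2\|w-w'\|_\infty+|w(x)-w(x')|+\|a\|_1\|x-x'\|_\infty+2\|a-a'\|_1. \tag{5}$$

Let $A(x)$ be the derivative of $\nabla\phi$ where it exists. Put
$$q_x(\xi)=\tfrac12\xi^TA(x)\xi,\qquad P=\{x\in\operatorname{int}B:A(x)\succ0\}.$$
Call a compact set $U\subset\operatorname{int}B$ *regular* if $A|_U$ is continuous and $\nabla\phi(x+v)-\nabla\phi(x)-A(x)v=o(\|v\|_\infty)$ uniformly for $x\in U$. By (F2) and the theorems of Lusin and Egorov, every measurable subset of $B$ contains regular sets of nearly its full measure.

A *corrector* is a function $w=c\phi-G$, where $c\ge0$ and $G$ is smooth and convex on $\mathbb R^d$. For a fixed corrector and small $\varepsilon$, the function
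$$\psi=\phi-\varepsilon w=(1-c\varepsilon)\phi+\varepsilon G$$
is convex. If $U$ is regular and $L$ is fixed, then as $\varepsilon\to0$,
$$\psi^z(\xi):=\varepsilon^{-2}(\psi-T_z\psi)(z+\varepsilon\xi)=q_x(\xi)+o(1)\quad\text{in }C^1(Q_L), \tag{6}$$
uniformly for $x\in U$ and $z\in Q(x,L\varepsilon)$. This follows by differentiating in $\xi$ and using regularity.

Fix $\delta,\kappa\in(0,1/4)$. A *tile* is a pair $(M,p)$, with $M\ge1/\kappa$ and $p$ max-affine. Its *density* is $\#p/(2M)^d$. The *core* of a cube is the concentric cube whose radius is $1-\kappa$ times as large. Given $w$, a tile *fits* at $x\in P$ if:

- **(T1)** $p>q_x$ on the core of $Q_M$, and $p<q_x-1$ on $\partial Q_M$.
- **(T2)** $\operatorname*{ess\,sup}_{\xi\in Q_M}J_w\big(x,\nabla w(x)+\nabla q_x(\xi)-\nabla p(\xi)\big)<1+3\delta$.

**Lemma 4.** *There is a nondecreasing function $m$, depending only on $\phi$ and satisfying $m(0+)=0$, with the following property. Let $w$ be a corrector with $J_w(x,\nabla w(x))\le1+3\delta$ on $B$. Let $U_j$ be finitely many disjoint measurable subsets of $P$, and suppose the tile $(M_j,p_j)$ fits at every point of $U_j$. Then*
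$$\limsup_{\varepsilon\to0}\varepsilon^dN((1+6\delta)\varepsilon)\le\sum_j|U_j|\frac{\#p_j}{(2M_j)^d}+\delta^{-d}m\Big(\Big|P\setminus\bigcup_jU_j\Big|+\kappa\Big).$$

*Proof.* Put $\mu=|P\setminus\bigcup_jU_j|$. Replace the $U_j$ by regular subsets and choose a regular $Z\subset B\setminus P$, losing at most $\kappa$ in total measure. Below, we serve points with tangent planes of $\psi$, with both level and radius equal to $\delta\varepsilon$.

*Step 1: cubes for the tiles.* For each $j$, take a grid of cubes $Q(z,M_j\varepsilon)$ and keep those that meet $U_j$. The $U_j$ are disjoint and compact. So for small $\varepsilon$, all kept cubes lie in $\operatorname{int}B$ and have disjoint interiors. There are $(|U_j|+o(1))(2M_j\varepsilon)^{-d}$ of type $j$.

*Step 2: the degenerate set.* We serve $Z+Q_\varepsilon$ with $o(\varepsilon^{-d})$ planes. Fix $L\ge2$, and cover this set by $O((L\varepsilon)^{-d})$ cubes $Q(z,L\varepsilon)$ with $z\in Z$. Let $\Gamma\ge1$ bound $\|A\|$ on $Z$, and put $r=\delta/(2\Gamma)$.

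For each center $z$, project $Q_L$ orthogonally along a null vector of $A(z)$. The image has an $r$-net in $\ell_\infty$ with $O(L^{d-1})$ points. Every $\xi\in Q_L$ has a net point $\zeta$ with
$$\max_{y\in Q(\xi,r)}D_{q_z}(y,\xi)+D_{q_z}(\xi,\zeta)\le\Gamma r^2=\delta r/2.$$
By (6) on $Q_{dL}$, the same sum for $\psi^z$ is at most $\delta r$ when $\varepsilon$ is small. Hence the tangent planes at the points $z+\varepsilon\zeta$ serve $Q(z,L\varepsilon)$. The total is $O(L^{-1}\varepsilon^{-d})$ planes, with a constant independent of $L$. Since $L$ is arbitrary, the claim follows.

*Step 3: the remaining points.* Let $X$ be the closure of the part of $B$ outside $Z+Q_\varepsilon$ and outside the cores of the kept cubes. The set $X+Q_{\delta\varepsilon}$ misses $Z$. Since $\kappa M_j\ge1$, it also misses the subcube $Q(z,(1-2\kappa)M_j\varepsilon)$ of each kept cube. Its measure is therefore at most $\mu+\kappa+2d\,2^d\kappa+o(1)$.

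Fix a slightly larger cube $B'$ in the domain of $\phi$, and let $H=(1+\|\nabla^2\phi\|)\mathbf 1_{B'}$. For small $\varepsilon$, $H$ dominates $\|\nabla^2\psi\|$ on $B'$. With $F$ as in Lemma 3, set
$$m(t)=\sup\Big\{\int_S(2^d+64^dF):|S|\le4d\,2^dt\Big\}.$$
By (F4), $F$ is integrable, so $m(0+)=0$. Lemma 3 serves $X$ with at most $(\delta\varepsilon)^{-d}m(\mu+\kappa)$ planes.

*Step 4: insertion.* Let $h_0$ be the maximum of the planes from Steps 2 and 3. Then $h_0\le\psi$. On $B$ outside the cores, (2) gives
$$h_0\ge\psi-\delta^2\varepsilon^2,\qquad\|\nabla h_0-\nabla\psi\|_1\le\delta\varepsilon.$$
For a kept cube of type $j$ with center $z$, put $\hat p=T_z\psi+\varepsilon^2p_j((\cdot-z)/\varepsilon)$. By compactness, (T1) holds on $U_j$ with a uniform margin. So (6) gives $\hat p<\psi-\varepsilon^2\le h_0$ on the boundary of the cube, and $\hat p>\psi\ge h_0$ on its core. Insert all the functions $\hat p$ into $h_0$, as in A1. The result $h$ is max-affine, with the required number of pieces.

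We have $h-\psi=O(\varepsilon^2)$ on $B$, so $u=(\phi-h)/\varepsilon$ tends uniformly to $w$. At almost every $x\in B$, one of two cases holds.

- The point lies outside the cores and $\nabla h(x)=\nabla h_0(x)$. Then $\|\nabla u(x)-\nabla w(x)\|_1\le\delta$.
- The point is $z+\varepsilon\xi$ in a kept cube and $\nabla h(x)=\nabla\hat p(x)$. Choose $x'\in U_j$ in that cube. By (6), $\nabla u(x)=\nabla w(x')+\nabla q_{x'}(\xi)-\nabla p_j(\xi)+o(1)$.

Apply (5), using the assumption on $w$ in the first case and (T2) in the second. In both cases $J_u(x,\nabla u(x))\le1+5\delta+o(1)$, uniformly in $x$. By A1, this almost everywhere bound suffices. ∎

The next lemma turns a local approximation of a quadratic into a tile.

**Lemma 5.** *Given $\delta,\kappa$ and $\Gamma\ge1$, there is $\tau\in(0,\kappa)$ with the following property. Let $q(\xi)=\frac12\xi^TA\xi$ with $\Gamma^{-1}I\preceq A\preceq\Gamma I$, and let $M\ge2/\tau$. Let $g$ be max-affine, with $|g-q|\le\tau M$ on $Q_M$. Suppose $n$ of its pieces are active somewhere in $Q_{M-\sqrt M}$.*

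*(a) There is a max-affine $p$ with $\#p\le n+\delta(2M)^d$, such that $p\ge q+2$ on the core of $Q_M$ and $p\le q-2$ on $\partial Q_M$. Almost everywhere in $Q_M$, either $\nabla p=\nabla g$ or $\|\nabla p-\nabla q\|_1\le\delta$.*

*(b) There is a smooth convex $b$ with $|b-q|\le2\tau M$ and $\|\nabla b-\nabla q\|_1\le\delta$, such that $b=q+2\tau M>g$ on the core and $b<g$ on $\partial Q_M$.*

*Proof.* (a) We will fix $\sigma\in(0,\kappa/2)$ first and $\tau$ afterwards. Choose a smooth compactly supported $\chi$ equal to $0$ on $Q_{1-2\sigma}$, to $4$ on $\partial Q_{1-\sigma}$, and to $-1$ on $\partial Q_1$. Put $f=q+\tau M\chi(\cdot/M)$. If $\tau$ is small enough, then
$$0\preceq\nabla^2f\preceq2\Gamma I,\qquad\|\nabla f-\nabla q\|_1\le\delta/2,\qquad\sigma M\ge\sqrt M\ge1.$$

Let $f_0$ be the maximum of the tangent planes of $f$ at an $r$-net, in $\ell_\infty$, of the shell $Q_M\setminus Q_{(1-2\sigma)M}$, where $r=\delta/(4d\Gamma)$. We have $D_f(y,x)\le d\Gamma\|y-x\|_\infty^2$. On the shell, this gives $f-f_0<1$ and, by Lemma 1, $\|\nabla f_0-\nabla f\|_1\le\delta/2$. The net needs at most $C(d,\Gamma,\delta)\sigma M^d$ points. Fix $\sigma$ so that this is at most $\delta(2M)^d$.

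On $\partial Q_{(1-\sigma)M}$ we have $f_0>q+4\tau M-1>g+2\tau M$. Let $p$ be the result of inserting $g+2\tau M$ into $f_0$ on that cube. On $Q_{(1-2\sigma)M}$ we have $f_0\le q$, so $p=g+2\tau M\ge q+2$. On $\partial Q_M$ we have $p=f_0\le q-\tau M\le q-2$. The count of pieces and the gradient alternative follow from the construction.

(b) Take $b=q+\tau M\chi_0(\cdot/M)$, where $\chi_0$ is smooth and compactly supported, $|\chi_0|\le2$, $\chi_0=2$ on $Q_{1-\kappa}$, and $\chi_0=-2$ on $\partial Q_1$. All the claims hold for small $\tau$. ∎

### A5 The upper bound in Theorem 2

Take $w=0$, so that $J_0(x,a)\le2\|a\|_1$. Fix $x\in P$. Let $\lambda_i$ be the eigenvalues of $A(x)$, with orthonormal eigenvectors $e_i$. Define
$$g(\xi)=\sum_{i=1}^d\ \max_{s\in d^{-1}\mathbb Z}\Big(s\langle e_i,\xi\rangle-\frac{s^2}{2\lambda_i}\Big).$$
In the $i$th term, the maximizer is a multiple of $1/d$ nearest to $\lambda_i\langle e_i,\xi\rangle$. So $q_x-g$ is bounded, and
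$$\|\nabla q_x-\nabla g\|_1\le\sqrt d\,\|\nabla q_x-\nabla g\|_2\le\tfrac12.$$

The active sets of $g$ are congruent boxes of volume $1/(d^d\det A(x))$. On $Q_M$, it therefore agrees with a max-affine function with $(d^d\det A(x)+o(1))(2M)^d$ pieces, as $M\to\infty$. For large $M$, Lemma 5(a) gives a tile that fits at $x$ and has density less than $d^d\det A(x)+2\delta$. Both properties persist at every $x'$ for which $A(x')$ is close enough to $A(x)$.

Choose a regular subset of $P$ that omits measure at most $\kappa$. By compactness, finitely many of these tiles suffice for all its points. Lemma 4 and (3) give
$$\limsup_{\varepsilon\to0}\varepsilon^dN((1+6\delta)\varepsilon)\le d^d|\nabla\phi(B)|+2^{d+1}\delta+\delta^{-d}m(2\kappa).$$
Letting $\kappa\to0$ and then $\delta\to0$, we obtain
$$\limsup_{\varepsilon\to0}\varepsilon^dN(\varepsilon)\le(2\gamma)^d. \tag{7}$$

### A6 Existence of the limit

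**Lemma 6.** *Given $\tau,\kappa,M_0>0$, there is $M_1$ such that the following holds for all small $t>0$. Let $u$ be Lipschitz on $B$, with $\|\nabla u\|_1\le2$. Then $B$ has a partition into equal cubes $Q=Q(z,Mt)$, with $M_0\le M\le M_1$, such that, apart from cubes of total volume at most $\kappa$,*
$$|u(x)-u(z)-\langle v_Q,x-z\rangle|\le\tau Mt/2\quad(x\in Q),\qquad v_Q=\frac1{|Q|}\int_Q\nabla u. \tag{8}$$

*Proof.* Let $\Pi_k$ denote averaging over the dyadic subcubes of $B$ of generation $k$. There is an integer $n$ such that every Lipschitz $f$ with
$$f(0)=0,\qquad\|\nabla f\|_1\le4,\qquad\frac1{|B|}\int_B\|\Pi_n\nabla f\|_2^2\le\frac1n$$
satisfies $|f|\le\tau/2$. Otherwise, by Arzelà–Ascoli, a sequence of counterexamples with $n\to\infty$ would converge uniformly to a nonzero function vanishing at $0$. Its gradient would have mean zero on every dyadic cube, which is impossible.

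Let $k$ run through an arithmetic progression of step $n$. The functions $(\Pi_{k+n}-\Pi_k)\nabla u$ are orthogonal in $L^2(B)$, and their squared norms sum to at most $4|B|$. Use $\lceil4|B|n/\kappa\rceil$ values of $k$, ending with the finest generation whose cubes have radius at least $M_0t$. For one of them, the squared norm is at most $\kappa/n$.

By Markov's inequality, the cubes of that generation on which the mean square exceeds $1/n$ have total volume at most $\kappa$. On each other cube, rescale $u-u(z)-\langle v_Q,\cdot-z\rangle$ and apply the first paragraph. The length of the progression bounds $M$ independently of $u$ and $t$. ∎

Let $\theta=\liminf_{t\to0}t^dN(t)$, which is finite by (7). We show that the upper limit is at most $\theta$.

Fix $\delta,\kappa$ and a regular $P'\subset P$ with $|P\setminus P'|\le\kappa$. Choose $\Gamma\ge1$ with $\Gamma^{-1}I\preceq A\preceq\Gamma I$ on $P'$. Take $\tau$ from Lemma 5, and fix $M_0>\max(2/\tau,9\Gamma^2)$.

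For arbitrarily small $t$, there is $h$ with error at most $t$ and $t^d\#h\le\theta+\delta$. Adding an affine function to $h$ does not change $D_h$. By (4), we may thus assume that $u=(\phi-h)/t$ satisfies $\|\nabla u\|_1\le2$. In Steps 1–4, $o(1)$ refers to $t\to0$ along these values. It is uniform over all cubes, because $P'$ is regular and $M\le M_1$.

*Step 1: cutting $h$ into tiles.* Apply Lemma 6, and select the cubes that satisfy (8) and meet $P'$. For small $t$ they lie in $\operatorname{int}B$. For a selected $Q=Q(z,Mt)$, choose $x_Q\in Q\cap P'$ and put
$$q=q_{x_Q},\qquad\ell=T_z\phi-t\big(u(z)+\langle v_Q,\cdot-z\rangle\big),\qquad g(\xi)=t^{-2}(h-\ell)(z+t\xi).$$
By (8), and by (6) with $w=0$ and $\varepsilon=t$, we have on $Q_M$
$$|g-q|\le\tau M,\qquad v_Q+\nabla q(\xi)-\nabla g(\xi)=\nabla u(z+t\xi)+o(1). \tag{9}$$
Lemma 5 now provides functions $p_Q$ and $b_Q$. Write $n_Q$ for the corresponding number $n$.

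Since $h$ has error at most $t$, (5) and Jensen's inequality give, for all $x\in Q$ and almost all $x'\in Q$,
$$J_u(x,\nabla u(x'))\le1+o(1),\qquad J_u(x,v_Q)\le1+o(1). \tag{10}$$

*Step 2: no piece is counted twice.* Suppose one piece of $h$ is active at two points $z+t\xi$ and $z+t\xi'$ of a selected cube $Q$. By (4) and (6), $\|A(x_Q)(\xi-\xi')\|_1\le3$. Hence $\|\xi-\xi'\|_\infty\le3\Gamma<\sqrt M$. A piece counted by $n_Q$ is therefore never active on $\partial Q$. Its active set is convex, so it lies in $\operatorname{int}Q$. It follows that $\sum_Qn_Q\le\#h$, and
$$t^d\sum_Q\#p_Q\le\theta+\delta+2^d\delta. \tag{11}$$

*Step 3: the corrector.* On each selected cube, insert $\ell+t^2b_Q((\cdot-z)/t)$ into $h$. By Lemma 5(b), the result $\tilde h$ is convex, and $\tilde u=(\phi-\tilde h)/t=u+o(1)$ uniformly on $B$.

If $a$ is the gradient of the inserted function at $x=z+t\xi\in Q$, then
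$$\frac{\nabla\phi(x)-a}t=v_Q+\nabla q(\xi)-\nabla b_Q(\xi)+o(1).$$
Every subgradient of $\tilde h$ at $x$ is a convex combination of this gradient and subgradients of $h$ at $x$. Outside the interiors of the selected cubes, $\tilde h$ agrees locally with $h$. So (5), (10) and the convexity of $J$ give
$$J_{\tilde u}\big(x,(\nabla\phi(x)-a)/t\big)\le1+2\delta+o(1)\qquad(x\in B,\ a\in\partial\tilde h(x)).$$
Moreover, $\tilde h$ is smooth near the core of $Q$, and $\nabla\tilde u=v_Q+o(1)$ on that core.

Let $G$ be a mollification of $\tilde h$, and put $w=(\phi-G)/t$. This is a corrector. By (F1) and compactness, we can choose the mollification radius, depending on $t$, so that
$$w=u+o(1)\ \text{ and }\ J_w(x,\nabla w(x))\le1+2\delta+o(1)\ \text{ on }B,$$
and $\nabla w=v_Q+o(1)$ on the core of each selected $Q$.

*Step 4: the tiles fit.* Let $U_Q$ be the intersection of $P'$ with the core of $Q$, and take $x\in U_Q$. Then $A(x)=A(x_Q)+o(1)$, so the margins in Lemma 5(a) give (T1) for small $t$.

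By Lemma 5(a) and (9), for almost every $\xi$ the vector $\nabla w(x)+\nabla q_x(\xi)-\nabla p_Q(\xi)$ is either $\nabla u(z+t\xi)+o(1)$ or within $\ell_1$ distance $\delta+o(1)$ of $v_Q$. By (5) and (10), the left side of (T2) is at most $1+2\delta+o(1)$. Hence $(M,p_Q)$ fits throughout $U_Q$ when $t$ is small.

*Step 5: conclusion.* Fix one sufficiently small $t$, together with its corrector and tiles. We have $|U_Q|\le(2Mt)^d$ and $|P\setminus\bigcup_QU_Q|\le(2+d2^d)\kappa$. Lemma 4 and (11) yield
$$\limsup_{\varepsilon\to0}\varepsilon^dN((1+6\delta)\varepsilon)\le\theta+(1+2^d)\delta+\delta^{-d}m\big((3+d2^d)\kappa\big).$$
The function $m$ depends only on $\phi$. Letting $\kappa\to0$ and then $\delta\to0$ proves that $\varepsilon^dN(\varepsilon)\to\theta$.

Finally, put $\varepsilon=(c/K)^{1/d}$. If $c>\theta$, then $N(\varepsilon)\le K$ for large $K$, so $E_K\le\varepsilon$. If $0<c<\theta$, then $N(\varepsilon)>K$ for large $K$, so $E_K\ge\varepsilon$. Thus $K^{1/d}E_K\to\theta^{1/d}$. Together with A3 and (7), this proves Theorem 2. ∎

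### A7 Proof of Theorem 3

Choose integers $4\le K_0<K_1<\cdots$ such that $\alpha_K\le4^{-j}$ for all $K\ge K_{j-1}$. Let $f_j$ be a smooth radial convex function whose radial derivative is $0$ up to radius $\cos(\pi/K_j)$ and is $1$ from radius $1$ on. Define
$$\phi(x)=\tfrac12\|x\|_2^2+\sum_{j\ge1}2^{-j}r_jf_j(x/r_j),$$
with radii $0<r_j\le2^{-j}$ chosen below. The series of gradients converges uniformly, so $\phi$ is $C^1$. It is also strictly convex.

The Hessian of $r_jf_j(\cdot/r_j)$ has norm at most $C_j/r_j$ on the Euclidean ball of radius $r_j$, and at most $C(d)/\|x\|_2$ outside it. Choose $r_j$ so small that its $L^{d-1/j}$ norm on that ball is at most $1$. The series of Hessians then converges locally in $L^p$ for every $p<d$.

Fix $R$, take $j$ with $r_j\le R$, and suppose $\#h<K_j$. Place $K_j$ equally spaced points on a circle of radius $r_j$ about the origin. Two of them share an active piece of $h$, and this piece is also active at their midpoint. Let $x$ be one of the two points, and let $x'$ be the midpoint. Then $\|x'\|_2\le r_j\cos(\pi/K_j)$. All terms of $\phi$ have nonnegative, nondecreasing radial derivatives, so
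$$\|\nabla\phi(x)-\nabla\phi(x')\|_1\ge\|\nabla\phi(x)\|_2-\|\nabla\phi(x')\|_2\ge2^{-j}.$$
Inequality (4), which uses only the differentiability of $\phi$, shows that $h$ has error at least $R2^{-j-1}$. Hence $E_K(\phi)/\alpha_K\ge R2^{j-1}$ for $K_{j-1}\le K<K_j$. ∎

The same argument for $f_j$ alone, on $\mathcal B(1)$, gives $E_K(f_j)\ge1/2$ for $K<K_j$. Its gradient image lies in the unit ball, so $\gamma\le d$. This is the example mentioned in Section 3.4.
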